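# An Elementary Analysis of Counterfactual Mean-variance Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short, self-contained proof of the main result of Kim, Mishler and Zubizarreta (2022), the convergence rate and normal limit of their doubly robust estimator of counterfactual mean-variance weights. The rate follows from testing the true and estimated solutions along one direction and its reverse. This uses no Lagrange multipliers, error bounds or preliminary consistency argument. The limit law follows from an exact linear identity and Slutsky's lemma. We also shorten the analysis of their covariance calibration methods. The original statements need some corrections, which we justify by counterexamples.

## 1 Introduction

*Counterfactual mean-variance optimization* asks how resources should be allocated if an intervention were imposed on the whole population. Kim, Mishler and Zubizarreta (2022), henceforth KMZ, estimate the optimal allocation by solving a quadratic program with doubly robust coefficients. Their main result has two parts. The error of the solution is at most of the order of $n^{-1/2}$ plus a product of nuisance errors, and under nondegeneracy conditions the solution is asymptotically normal. In this note we prove both parts without any theorem from parametric or stochastic programming.

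### 1.1 Related Work

KMZ deduce the two parts from general theorems of Kim (2025). The first version of their paper obtains the limit law from an expansion of Shapiro (1993) and an implicit function theorem (Dontchev and Rockafellar 2009). The current version of Kim (2025) first establishes joint consistency of the solution and its multipliers.

The deterministic fact behind the rate is classical: under a constraint qualification, the solution moves by at most a constant times the change in the coefficients. Daniel (1973) treats definite quadratic programs using perturbation bounds for linear inequalities, in the tradition of Hoffman (1952). Robinson (1982) treats the primal-dual system as a generalized equation. See also Still (2018, Chapter 6) and Mestres et al. (2023, Proposition 3.2). Differentiability of the solution in the nondegenerate case is usually derived from the implicit function theorem (Fiacco 1976).

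We borrow several ideas. Comparing two optimality inequalities is the standard argument when the feasible set is fixed. Passing to a limiting direction is common in variational analysis (e.g., Gfrerer and Klatte 2016). Solving on a guessed active set and then checking the guess goes back to early work on quadratic programs (Markowitz 1956; Boot 1963), and Irish et al. (2026) use it in causal inference. Our treatment of the doubly robust averages is the usual one (Kennedy 2016; Chernozhukov et al. 2018).

### 1.2 Contribution and Outline

The main simplification is the proof of Lemma 3.2, which we have not found elsewhere. A small tilt of one test direction makes the argument for a fixed feasible set work for an estimated one. We therefore never compare the two feasible sets, construct multipliers, or show beforehand that the solutions are bounded or consistent. The limit law is proved independently of the rate, and the program contributes no remainder term to it.

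Section 2 sets up the problem. Section 3 states the main results and explains the corrections. Section 4 treats covariance calibration, and Section 5 concludes. All proofs are in the supplementary material. Theorem numbers match the revised version of KMZ; in their first version, Theorems 3.1 and 3.2 below correspond to Corollaries 4.1 and 4.2.

## 2 Problem Formulation

Let $Z_1,\dots,Z_n$ be i.i.d. copies of $Z=(Y,A,X)$, with outcomes $Y\in\mathbb R^k$, binary treatment $A$ and covariates $X$. The dimension $k$ is fixed. Fix a treatment level $a$ with potential outcome $Y^a$, and assume throughout:

- **(C1)** $Y=Y^a$ when $A=a$.
- **(C2)** $A$ and $Y^a$ are independent given $X$.
- **(C3)** $\pi(X):=\mathbb P(A=a\mid X)>0$ almost surely.

We also take $\mathbb E\|Y^a\|^4<\infty$. KMZ list this only in their Theorem 4.1, but the finite asymptotic variances in their Lemma 3.1 presuppose it.

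Put $m=\mathbb E Y^a$ and $\Sigma=\operatorname{cov}(Y^a)$. For fixed $\lambda\ge0$ and $\theta=(\Sigma,m,B,c)$, the program is

$$
\text{minimize}\quad f(w)=\tfrac12w^\top\Sigma w-\lambda m^\top w\qquad\text{subject to}\quad Bw\le c. \tag{$\mathsf P_\theta$}
$$

The constraints are assumed feasible, and $B\in\mathbb R^{r\times k}$ and $c\in\mathbb R^r$ may be unknown. An equality is encoded as two opposite rows, in both the true and the estimated program. The default feasible set is

$$
\{w:\ \mathbf 1^\top w=1,\ w\ge0,\ m^\top w\ge r_{\min}\}. \tag{1}
$$

When $\Sigma$ is positive definite (PD), $f$ is strictly convex and coercive, so there is a unique solution $w^*$.

**Notation.** We write $\|\cdot\|$ for the Euclidean or spectral norm, $\|\cdot\|_F$ for the Frobenius norm and $\|\cdot\|_{2,\mathbb P}$ for the $L_2(\mathbb P)$ norm. The distance $\|\theta'-\theta\|$ is the sum of the distances between the four components. $\mathbb P_n$ is the empirical mean, and $\mathbb P$ integrates over a fresh $Z$ with fitted functions held fixed. A subscript $J$ selects the rows in $J$.

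## 3 Estimation and Inference

Let $\mu_i(X)=\mathbb E[Y_i\mid X,A=a]$, $\sigma_{ij}(X)=\mathbb E[Y_iY_j\mid X,A=a]$ and $T=\mathbb 1(A=a)$. Define a vector $\phi$ and a matrix $\Phi$ by

$$
\phi_i=\frac T\pi(Y_i-\mu_i)+\mu_i,\qquad \Phi_{ij}=\frac T\pi(Y_iY_j-\sigma_{ij})+\sigma_{ij}.
$$

Substituting fitted functions $\hat\pi$, $\hat\mu_i$ and $\hat\sigma_{ij}=\hat\sigma_{ji}$ gives $\hat\phi$ and $\hat\Phi$. The estimators of KMZ are

$$
\hat m=\mathbb P_n\hat\phi,\qquad \hat\Sigma=\mathbb P_n\hat\Phi-\hat m\hat m^\top,
$$

and $\hat w$ solves the program with coefficients $\hat\theta=(\hat\Sigma,\hat m,\hat B,\hat c)$. Write

$$
R_n=\|\hat\pi-\pi\|_{2,\mathbb P}\Big\{\max_i\|\hat\mu_i-\mu_i\|_{2,\mathbb P}+\max_{i,j}\|\hat\sigma_{ij}-\sigma_{ij}\|_{2,\mathbb P}\Big\}.
$$

Their nuisance assumptions are:

- **(B1)** The fitted functions are computed from an independent sample $\mathsf D_0$.
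- **(B2)** $\epsilon\le\hat\pi\le1-\epsilon$ almost surely, for a fixed $\epsilon>0$.
- **(B3)** Each fitted function is consistent in $L_2(\mathbb P)$.
- **(B4)** $R_n=o_{\mathbb P}(n^{-1/2})$.

Let $r_n$ be a sequence with $R_n=O_{\mathbb P}(r_n)$. Under (B3) there is no loss in taking $r_n\to0$. Set $a_n=r_n\vee n^{-1/2}$.

**Lemma 3.1.** *Under (B1)–(B3),*

$$
\begin{aligned}
\hat m-m&=(\mathbb P_n-\mathbb P)\phi+O_{\mathbb P}(R_n)+o_{\mathbb P}(n^{-1/2}),\\
\hat\Sigma-\Sigma&=(\mathbb P_n-\mathbb P)(\Phi-\phi m^\top-m\phi^\top)+O_{\mathbb P}(R_n)+o_{\mathbb P}(n^{-1/2}).
\end{aligned}
$$

KMZ leave $\hat B$ and $\hat c$ unspecified for general constraints. We allow any estimators that behave as $\hat m$ does:

- **(E1)** For the rate, $\|\hat B-B\|+\|\hat c-c\|=O_{\mathbb P}(a_n)$.
- **(E2)** For the limit law, each entry of $\hat B-B$ and $\hat c-c$ has the form $(\mathbb P_n-\mathbb P)\chi+o_{\mathbb P}(n^{-1/2})$ with $\chi\in L_2(\mathbb P)$.

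For the default set these add nothing: Lemma 3.1 gives (E1), and it gives (E2) under (B4).

For $\hat w$ to exist, the constraints must stay feasible when estimated. Fix a subspace $L\subseteq\mathbb R^r$ that contains $\hat c-c$ and the columns of $\hat B-B$, for example the vectors that vanish on all known rows. Call $(B',c')$ *admissible* if $c'-c$ and the columns of $B'-B$ lie in $L$. Call $\theta'$ admissible if, in addition, $\Sigma'$ is symmetric. We use a form of the regularity condition of Robinson (1975).

- **(F)** There are $\tau,M>0$ such that $B'w\le c'$ has a solution with $\|w\|\le M$ whenever $(B',c')$ is admissible and $\|B'-B\|\vee\|c'-c\|\le\tau$.

This condition is necessary and sufficient for the stability we need.

**Lemma 3.2.** *Let $\Sigma$ be PD. Then (F) holds if and only if there is $\kappa<\infty$ such that, for every admissible $\theta'$ sufficiently near $\theta$, the program $\mathsf P_{\theta'}$ has a unique solution $w'$ and*

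$$
\|w'-w^*\|\le\kappa\|\theta'-\theta\|.
$$

**Theorem 3.1.** *Let $\Sigma$ be PD and assume (B1)–(B3), (E1) and (F). Then $\hat w$ exists and is unique with probability tending to one, and*

$$
\|\hat w-w^*\|=O_{\mathbb P}(r_n\vee n^{-1/2}).
$$

*Under (B4), taking $r_n=n^{-1/2}$ gives $\|\hat w-w^*\|=O_{\mathbb P}(n^{-1/2})$.*

**Remark 1 (Feasibility).** KMZ do not state (F), but the theorem is false without it. Let $Y^a\sim N(0,I_2)$, a fair coin $A$, and $X$ be independent. Use the true nuisance functions and the set (1) with $r_{\min}=0$. Then $w^*=(\frac12,\frac12)$ and $\sqrt n\,\hat m\xrightarrow{d}N(0,2I_2)$. The event $\{\hat m_1>0,\ \hat m_2<-3\hat m_1\}$ has positive limiting probability. On it the estimated program is feasible, but every feasible point has $w_1\ge\frac34$. So $\hat w$ is inconsistent.

Condition (F) holds whenever some feasible point satisfies all estimated rows strictly, since that point stays feasible. This covers arbitrary known constraints, and the default set with $r_{\min}<\max_i m_i$.

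In the remaining default case, $r_{\min}=\max_i m_i$, the estimator fails to exist with nonvanishing probability under (B1)–(B4). Indeed $\operatorname{cov}(\phi)\succeq\Sigma\succ0$, so the event that $\hat m_i<m_i$ for all $i$ has positive limiting probability.

Estimated equalities $Gw=b$ are also covered if $G$ has full row rank and some feasible $w^\circ$ satisfies all other rows strictly. Let $L$ consist of the vectors with opposite entries on each equality pair, and use the point $w^\circ+G'^\top(G'G'^\top)^{-1}(b'-G'w^\circ)$.

We turn to the limit law. Let $J$ index the constraints active at $w^*$, counting each equality once, and put $C=B_J$. KMZ assume linear independence and strict complementarity:

- **(B5)** $C$ has full row rank, and $\Sigma w^*-\lambda m+C^\top\gamma^*=0$ for a vector $\gamma^*$ that is strictly positive on every inequality constraint in $J$.

With $\hat C=\hat B_J$, define

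$$
K=\begin{bmatrix}\Sigma&C^\top\\C&0\end{bmatrix},\qquad
\Delta_n=\begin{bmatrix}\lambda(\hat m-m)-(\hat\Sigma-\Sigma)w^*-(\hat C-C)^\top\gamma^*\\(\hat c-c)_J-(\hat C-C)w^*\end{bmatrix},
$$

and let $\hat K$ be $K$ with $\hat\Sigma,\hat C$ in place of $\Sigma,C$. Empty blocks are omitted.

**Theorem 3.2.** *Let $\Sigma$ be PD and assume (B1)–(B5) and (E2). With probability tending to one, $\hat w$ exists, is unique, and satisfies*

$$
\hat w-w^*=[\,I_k\ \ 0\,]\,\hat K^{-1}\Delta_n. \tag{2}
$$

*Moreover, $\sqrt n\,\Delta_n$ converges in distribution to a centered normal vector $\mathcal Z$, and*

$$
\sqrt n(\hat w-w^*)\xrightarrow{d}[\,I_k\ \ 0\,]\,K^{-1}\mathcal Z. \tag{3}
$$

The covariance of $\mathcal Z$ is that of the vector obtained by replacing each estimation error in $\Delta_n$ with its influence function from Lemma 3.1 or (E2). This theorem does not assume (F).

**Remark 2 (The closed form).** Formula (3) corrects the display in KMZ, whose matrix dimensions do not match and which omits $\lambda(\hat m-m)$ and $\hat c-c$. The omission matters. Take the model of Remark 1 with $\lambda=1$ and only the constraints $|w_i|\le1$. Then $w^*=0$ and $J$ is empty, so their limit is zero. In fact $\hat w=\hat\Sigma^{-1}\hat m$ with probability tending to one, and $\sqrt n\,\hat w\xrightarrow{d}N(0,2I_2)$.

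## 4 Calibration of $\hat\Sigma$

### 4.1 Optimal Linear Shrinkage Estimation

Adapting Ledoit and Wolf (2004), KMZ use $\hat\Sigma_S=\hat\rho\hat\nu I+(1-\hat\rho)\hat\Sigma$, where

$$
\hat\nu=\frac{\operatorname{tr}\hat\Sigma}k,\quad
\hat\delta=\|\hat\Sigma-\hat\nu I\|_F,\quad
\tilde\beta^2=\frac1n\mathbb P_n\|\hat\Phi-\mathbb P_n\hat\Phi\|_F^2,\quad
\hat\rho=\frac{\min(\tilde\beta^2,\hat\delta^2)}{\hat\delta^2}.
$$

We set $\hat\rho=0$ if $\hat\delta=0$. Let $\hat w_S$ be the resulting weights. The oracle $\Sigma_S^*$ minimizes $\mathbb E[\|S-\Sigma\|_F^2\mid\mathsf D_0]$ over $S=\rho\nu I+(1-\rho)\hat\Sigma$ with $\rho,\nu\in\mathbb R$.

**Theorem 4.1.** *Assume (B1)–(B3).*

1. *$\|\hat\Sigma_S-\hat\Sigma\|_F=O_{\mathbb P}(n^{-1/2})$.*
2. *Under the hypotheses of Theorem 3.1, $\|\hat w_S-w^*\|=O_{\mathbb P}(a_n)$.*
3. *If $\mathbb P\hat\mu_i^4=O_{\mathbb P}(1)$ for all $i$, then $\|\hat\Sigma_S-\Sigma_S^*\|_F=O_{\mathbb P}(a_n)$.*

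Part 1 sharpens the $O_{\mathbb P}(a_n)$ bound of KMZ. The moment condition in part 3 is absent from their statement, but it cannot simply be dropped. Modify Remark 1 so that $\Sigma=\operatorname{diag}(1,2)$ and $\hat\mu_1=q(X)/n$ with $q\in L_2\setminus L_4$. Then $\hat\Sigma_{11}$ has infinite second moment, so only $\rho=1$ has finite risk. Hence $\Sigma_S^*=\frac32I$, while $\hat\Sigma_S\to\Sigma$ in probability.

### 4.2 Positive Definite Correction

**Theorem 4.2.** *Assume the hypotheses of Theorem 3.1. Let $\hat\Sigma_{\rm cor}$ be symmetric and PD with $\|\hat\Sigma_{\rm cor}-\hat\Sigma\|=o_{\mathbb P}(1)$. The resulting weights satisfy*

$$
\|\hat w_{\rm cor}-w^*\|=O_{\mathbb P}\big(\|\hat\Sigma_{\rm cor}-\hat\Sigma\|\vee a_n\big).
$$

*If the correction leaves PD matrices unchanged, the bound is $O_{\mathbb P}(a_n)$.*

## 5 Discussion

Lemma 3.2 and the algebra behind (2) are deterministic, so they apply equally to other estimators of the coefficients. The rate allows linearly dependent active constraints and does not require strict complementarity.

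The constant $\kappa$ is not explicit, and the bound is anchored at the true $\theta$. The second restriction is unavoidable: an example of Robinson (1982), reproduced in Mestres et al. (2023, Example 3.1), shows that the solution need not be Lipschitz on any neighborhood of $\theta$.

---

# Supplementary Material

## A Proofs

**Extra notation.** Write $\mathbb E_0=\mathbb E[\,\cdot\mid\mathsf D_0]$. By the conditional Markov inequality, $\mathbb E_0W_n^2=O_{\mathbb P}(b_n^2)$ implies $W_n=O_{\mathbb P}(b_n)$, and likewise with $o_{\mathbb P}$.

### A.1 Proof of Lemma 3.1

Let $V$ be any $Y_i$ or $Y_iY_j$, with counterfactual version $V^a$. Put $g=\mathbb E[V\mid X,A=a]=\mathbb E[V^a\mid X]$ and $e=T(V-g)$. Then $g,e\in L_2$ and $\mathbb E[e\mid X]=0$. Assumptions (B2) and (B3) force $\pi\ge\epsilon$. So the corresponding entry $\varphi=g+e/\pi$ of $\phi$ or $\Phi$ is square integrable, with mean $\mathbb EV^a$. Its estimation error is

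$$
D:=\hat\varphi-\varphi=\Big(1-\frac T{\hat\pi}\Big)(\hat g-g)+\Big(\frac1{\hat\pi}-\frac1\pi\Big)e.
$$

Conditioning on $X$ and applying Cauchy–Schwarz gives

$$
|\mathbb PD|=\big|\mathbb P\{(1-\pi/\hat\pi)(\hat g-g)\}\big|\le R_n/\epsilon. \tag{4}
$$

For every $N>0$,

$$
\|D\|_{2,\mathbb P}\le\epsilon^{-1}\|\hat g-g\|_{2,\mathbb P}+\epsilon^{-2}\big\{N\|\hat\pi-\pi\|_{2,\mathbb P}+\|e\,\mathbb 1(|e|>N)\|_{2,\mathbb P}\big\}.
$$

Letting $n\to\infty$ and then $N\to\infty$ shows that $\|D\|_{2,\mathbb P}=o_{\mathbb P}(1)$. By (B1), $\mathbb E_0\{(\mathbb P_n-\mathbb P)D\}^2\le\|D\|_{2,\mathbb P}^2/n$. Hence

$$
\mathbb P_n\hat\varphi-\mathbb EV^a=(\mathbb P_n-\mathbb P)\varphi+O_{\mathbb P}(R_n)+o_{\mathbb P}(n^{-1/2}).
$$

This proves the claim for $x:=\hat m-m$. The claim for $\hat\Sigma$ follows from

$$
\hat\Sigma-\Sigma=(\mathbb P_n\hat\Phi-\mathbb P\Phi)-xm^\top-mx^\top-xx^\top, \tag{5}
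$$

since $\|x\|^2=O_{\mathbb P}(R_n^2+n^{-1})$ and $R_n=o_{\mathbb P}(1)$. ∎

### A.2 Proofs of Lemma 3.2 and Theorem 3.1

The bound in the lemma implies (F), because the solutions $w'$ are bounded feasible points.

Conversely, assume (F). Every admissible program near $\theta$ is feasible and has a PD quadratic term, so it has a unique solution. We use one fact about such a solution $w'$, with objective $f'$:

$$
(B'p)_j\le0\ \text{ for all rows }j\text{ active at }w'\quad\Longrightarrow\quad\nabla f'(w')^\top p\ge0. \tag{6}
$$

It holds because $w'+tp$ is feasible for small $t>0$.

Suppose no $\kappa$ works. Then there are admissible $\theta_s\to\theta$, with objectives $f_s$ and solutions $w_s$, such that

$$
h_s:=\|\theta_s-\theta\|>0,\qquad d_s:=w_s-w^*,\qquad h_s/\|d_s\|\to0.
$$

Pass to a subsequence along which $d_s/\|d_s\|$ tends to a unit vector $u$ and the set $H$ of rows active at $w_s$ is constant. We have

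$$
B_sd_s=(B_sw_s-c_s)-(Bw^*-c)+O(h_s).
$$

Both vectors in parentheses are nonpositive, and each vanishes on its own active rows. Dividing by $\|d_s\|$ and taking limits gives

$$
(Bu)_j\le0\ \text{ for }j\text{ active at }w^*,\qquad(Bu)_j\ge0\ \text{ for }j\in H. \tag{7}
$$

*Test $w^*$ along $u$.* By (6) and (7),

$$
\nabla f(w^*)^\top u\ge0. \tag{8}
$$

*Test $w_s$ along a tilt of $-u$.* Put $\alpha_s=2h_s/\tau$. The vector $(B_s-B)u/\alpha_s$ lies in $L$ and has norm at most $\tau/2$. For large $s$, (F) therefore supplies $v_s$ with

$$
\|v_s\|\le M,\qquad B_sv_s\le c_s+(B_s-B)u/\alpha_s.
$$

Let $p_s=-u+\alpha_s(v_s-w_s)$. For $j\in H$ we have $(B_sw_s)_j=(c_s)_j$, so $(B_sp_s)_j\le-(Bu)_j\le0$. By (6) and convexity,

$$
\nabla f_s(w_s)^\top u\le\alpha_s\nabla f_s(w_s)^\top(v_s-w_s)\le\alpha_s\{f_s(v_s)-f_s(w_s)\}\le O(h_s). \tag{9}
$$

The last step holds because $f_s(v_s)$ is bounded and $f_s\ge-\frac12\lambda^2m_s^\top\Sigma_s^{-1}m_s$ is bounded below uniformly in $s$.

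Since $\nabla f_s(w_s)-\nabla f(w^*)=\Sigma_sd_s+O(h_s)$, subtracting (8) from (9) gives $u^\top\Sigma_sd_s\le O(h_s)$. Dividing by $\|d_s\|$ and taking limits yields $u^\top\Sigma u\le0$, which contradicts positive definiteness. This proves Lemma 3.2.

For Theorem 3.1, Lemma 3.1 and (E1) give $\|\hat\theta-\theta\|=O_{\mathbb P}(a_n)=o_{\mathbb P}(1)$. So with probability tending to one, Lemma 3.2 applies to $\hat\theta$ and gives $\|\hat w-w^*\|\le\kappa\|\hat\theta-\theta\|$. ∎

### A.3 Proof of Theorem 3.2

The matrix $K$ is invertible. Indeed, if $\Sigma x+C^\top y=0$ and $Cx=0$, then $x^\top\Sigma x=0$, so $x=0$, and then $y=0$ by (B5).

By Lemma 3.1 and (E2), $\hat\theta\to\theta$ in probability. With probability tending to one we may therefore define

$$
\begin{bmatrix}\tilde w\\\tilde\gamma\end{bmatrix}:=\hat K^{-1}\begin{bmatrix}\lambda\hat m\\\hat c_J\end{bmatrix}
\ \xrightarrow{p}\ K^{-1}\begin{bmatrix}\lambda m\\c_J\end{bmatrix}=\begin{bmatrix}w^*\\\gamma^*\end{bmatrix}.
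$$

The constraints in $J$ hold with equality at $\tilde w$ by construction. Strict inequalities persist under convergence. So with probability tending to one, $\tilde w$ satisfies the remaining constraints, $\tilde\gamma$ is positive on the inequality constraints in $J$, and $\hat\Sigma$ is PD.

Work on this event, and let $\hat f$ be the estimated objective. Since $\nabla\hat f(\tilde w)=-\hat C^\top\tilde\gamma$, every other feasible point $v$ of the estimated program satisfies

$$
\hat f(v)-\hat f(\tilde w)=\tilde\gamma^\top(\hat c_J-\hat Cv)+\tfrac12(v-\tilde w)^\top\hat\Sigma(v-\tilde w)>0.
$$

Thus $\hat w=\tilde w$, and (2) follows from

$$
\hat K\begin{bmatrix}\tilde w-w^*\\\tilde\gamma-\gamma^*\end{bmatrix}
=\begin{bmatrix}\lambda(\hat m-m)\\(\hat c-c)_J\end{bmatrix}-(\hat K-K)\begin{bmatrix}w^*\\\gamma^*\end{bmatrix}=\Delta_n.
$$

Finally, $\Delta_n$ is a fixed linear function of $\hat\theta-\theta$. By Lemma 3.1, (B4) and (E2), it is a centered i.i.d. average with finite variance, plus $o_{\mathbb P}(n^{-1/2})$. The central limit theorem gives $\sqrt n\,\Delta_n\xrightarrow{d}\mathcal Z$, and Slutsky's lemma gives (3). ∎

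### A.4 Proof of Theorem 4.1

If $\hat\delta=0$, then $\hat\Sigma_S=\hat\Sigma$. Otherwise

$$
\|\hat\Sigma_S-\hat\Sigma\|_F=\hat\rho\,\hat\delta=\min(\tilde\beta^2,\hat\delta^2)/\hat\delta\le\tilde\beta.
$$

By Section A.1, $\mathbb E_0\tilde\beta^2\le n^{-1}\mathbb P\|\hat\Phi\|_F^2=O_{\mathbb P}(n^{-1})$. This proves part 1. Part 2 follows by applying Lemma 3.2 to $(\hat\Sigma_S,\hat m,\hat B,\hat c)$.

For part 3, the oracle does at least as well as $\rho=0$, so

$$
\mathbb E_0\|\Sigma_S^*-\Sigma\|_F^2\le\mathbb E_0\|\hat\Sigma-\Sigma\|_F^2.
$$

We bound the right side using (5). Each entry of $x$ and of $\mathbb P_n\hat\Phi-\mathbb P\Phi$ has conditional variance $O_{\mathbb P}(n^{-1})$ and, by (4), conditional mean at most $R_n/\epsilon$ in absolute value. Its conditional second moment is thus $O_{\mathbb P}(a_n^2)$.

For the term $xx^\top$, the bound $|\hat\phi_i|\le(|Y_i^a|+|\hat\mu_i|)/\epsilon$ gives $\mathbb P\hat\phi_i^4=O_{\mathbb P}(1)$. An average of $n$ i.i.d. centered variables $\xi$ has fourth moment at most $3\mathbb E\xi^4/n^2$. Hence $\mathbb E_0\|x\|^4=O_{\mathbb P}(R_n^4+n^{-2})=O_{\mathbb P}(a_n^2)$.

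It follows that $\|\Sigma_S^*-\Sigma\|_F=O_{\mathbb P}(a_n)$. Part 1, Lemma 3.1 and the triangle inequality finish the proof. ∎

### A.5 Proof of Theorem 4.2

Apply Lemma 3.2 to $(\hat\Sigma_{\rm cor},\hat m,\hat B,\hat c)$, whose distance from $\theta$ is at most $\|\hat\Sigma_{\rm cor}-\hat\Sigma\|+O_{\mathbb P}(a_n)=o_{\mathbb P}(1)$. For the last claim, $\hat\Sigma$ is PD with probability tending to one, and on that event the corrected and uncorrected programs coincide. ∎
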